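# How Many Labels Does It Take to Find a Community?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much side information is needed to find one community below the Kesten–Stigum threshold. Consider a sparse stochastic block model with $n$ nodes, a large number $k$ of communities, average degree $d$ and signal $\lambda$, where $d\lambda^2<1<d\lambda$. Define $\gamma\in(1,2)$ by $d\lambda^\gamma=1$. We show that $O(n/(k^\gamma\log^2k))$ labeled nodes suffice to recover the target in polynomial time. With a constant factor fewer, polynomials of degree up to $\Omega(n/(k^\gamma\log^2k))$ fail. A label of reliability $\pi$ is worth $\pi^\gamma$ clean ones. Without labels, the same algorithm clusters the graph in time $\exp(O(n/(k^\gamma\log k)))$, and the same degree bound holds. Within the low-degree framework, this identifies the exponent of the running time of community detection in the hard phase.

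## 1 Introduction

Community detection asks for a partition of a graph into groups that are unusually well connected inside. Ray, Sanghavi and Shakkottai [2018] proposed a narrower task, the *search problem*. Only one group, the target, is wanted, and the analyst holds noisy side information about it, such as a short list of suspected members.

Their algorithm succeeds under conditions where the graph can also be clustered without help. They left open the fundamental limits of the problem when side information is present. This question matters most below the Kesten–Stigum (KS) threshold, where clustering is believed to be intractable. How many labels make search tractable there, and what does it cost to do without them?

We show that one quantity answers both questions:
$$L^*\asymp\frac{n}{k^\gamma\log^2k},\qquad\text{where } d\lambda^\gamma=1 .$$
For example, take $d=8$, $\lambda=1/4$ and $k=n^{1/3}$. The target has $n^{2/3}$ nodes, and efficient search starts at $\Theta(\sqrt n/\log^2n)$ labels. Without labels, our algorithm and our lower bound both point to time $\exp(n^{1/2+o(1)})$.

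**Our contributions** are the following.

(i) We give a polynomial-time search algorithm for graphs of constant average degree. It needs $O(L^*)$ clean labels, or $O(L^*/\pi^\gamma)$ labels of reliability $\pi$. No estimator with few false positives recovers more of the target.

(ii) We prove a lower bound that matches up to a constant factor. Polynomials of degree $D$, given $L$ labels, fail whenever $D+L\pi^\gamma\le L^*/C$. This bound holds at every edge density.

(iii) We obtain an unsupervised algorithm with running time $\exp(O(L^*\log k))$. Its exponent agrees with the degree bound in (ii) up to one logarithm.

(iv) For graphs of polynomial degree, we show that $n^{\delta}L^*$ labels give exact recovery for every $\delta>0$.

The lower bounds are unconditional theorems about polynomials. As statements about running time they are evidence only, through the usual correspondence between degree $D$ and time $\exp(\tilde\Theta(D))$. That correspondence is not valid for every problem [Buhai et al., 2025].

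### 1.1 Related work

**Unsupervised graph clustering:** Decelle et al. [2011] predicted that $d\lambda^2=1$ is the computational threshold for fixed $k$, and Abbe and Sandon [2018] proved achievability. Chin et al. [2025] extended this picture to $k\ll\sqrt n$. For $k=n^\chi$ with $\chi>1/2$ they found a different threshold, near $d\lambda^{1/\chi}=1$. Carpentier et al. [2025a,b] confirmed it up to logarithmic factors.

**Semi-supervised graph clustering:** Zhang et al. [2014] predicted by the cavity method that accuracy in the hard phase jumps at a critical fraction of labels. Kanade et al. [2016] proved that any fixed fraction suffices when $d\lambda>1$ and $k$ is large enough. Their rule accepts a node that has two disjoint paths to equal labels, and we use it in our later stages. Belief propagation with side information is studied by Mossel and Xu [2016] for two communities, and by Kadavankandy et al. [2018] and Saad and Nosratinia [2018] for one planted subgraph.

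**Low-degree polynomials:** The framework for estimation is due to Schramm and Wein [2022], following Hopkins and Steurer [2017]. Our proof starts from the orthogonal expansion of Sohn and Wein [2025], which Chin et al. [2025] refined. Carpentier et al. [2025a] showed the importance of normalizing each subgraph under the planted law, which we also do. Ding et al. [2025] and Li [2026] derive hardness of recovery from conjectures about testing.

**Others:** Bhaskara et al. [2010] used caterpillar-shaped trees, and guessing of seed sets, to find dense subgraphs. Guessing part of the signal also gives subexponential algorithms for sparse PCA [Ding et al., 2024]. Our arithmetic of levels was suggested by the recursion of Derrida and Retaux [2014], although we use no result about it.

## 2 Settings and Algorithm

**Stochastic block model:** Each node $i\in[n]$ gets an independent uniform community $\sigma_i\in[k]$. Write $V_c=\{i:\sigma_i=c\}$ and $s=n/k$. Given $\sigma$, the edges of $G$ are independent. They have probability $p$ inside communities and $q$ across them, where
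$$p=\frac dn(1-\lambda+\lambda k),\qquad q=\frac dn(1-\lambda),\qquad 0<\lambda<1 .$$

**Target community and side information:** The target is $V_1$. Given $\sigma$, each node $i$ is *labeled*, independently of everything else, with probability
$$\frac Ln\big(1-\pi+\pi k\,\mathbf 1\{\sigma_i=1\}\big).$$
So there are $L$ labels on average. A label falls on a random target node with probability $\pi\in(0,1]$, and on a uniformly random node otherwise. These are the two-valued biased weights of Ray et al., and $\pi=1$ gives clean labels. We assume that the parameters are known and that all edge and label probabilities are at most $1/2$.

Throughout, we write
$$a=d\lambda,\qquad \ell=\frac{\log k}{\log(1/\lambda)},\qquad \gamma=\frac{\log d}{\log(1/\lambda)},\qquad\theta=\gamma-1,\qquad L^*=\frac{n}{k^\gamma\ell^2}.$$
Then $\lambda^{-\ell}=k$, $a=\lambda^{-\theta}$ and $a^\ell=k^\theta$.

### 2.1 Algorithm

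**Intuition:** Measure the evidence that a node lies in the target by its log-likelihood ratio in base $1/\lambda$, and call this its level. Level $\ell$ means near certainty. Crossing an edge costs one level, and independent pieces of evidence add.

**Proto-algorithm:** If two clean labels are joined by a path slightly shorter than $\ell$, its midpoint has level above $\ell$ and can serve as a new label. There are about $L^2a^\ell/s$ such paths. This exceeds $L$ when $L>n/k^\gamma$, and the process can then be repeated.

**An issue:** This rule discards all evidence that falls short of certainty. Two weak pieces of evidence can be pooled in $\Theta(\ell^2)$ ways, one for each pair of levels. We gain this factor by starting with a family of trees that pool weak evidence many times.

Let $C_0,C_1$ be constants, fixed in the proof of Lemma 7, and set
$$x_0=\lfloor\log_{1/\lambda}(k\pi)\rfloor,\quad h=\lfloor x_0/4\rfloor,\quad \eta=\frac{Ld^{x_0}}n,\quad m_1=\lceil\log\ell\rceil,\quad X=\lceil\ell+C_1\log\ell\rceil .$$
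In a rooted tree $T$, a leaf is a node without children, and $T_u$ is the subtree rooted at $u$. The *level* of $u$ is
$$x(u)=x_0\cdot\#\{\text{leaves of }T_u\}-\#\{\text{edges of }T_u\}.$$
To *extend* a tree is to put a new root above the old one, which lowers the root level by one. To *merge* two trees is to identify their roots, which adds the levels. A *leg of level $w$* is a path with $x_0-w$ edges, rooted at one end.

Fix integers $w_1,\dots,w_{m_2}\in[h,2h]$ with sum $X-2h$. A *pattern* is built from a single leaf as follows.

1. Repeat $m_1$ times: choose $w,w'\in\{h+1,\dots,2h\}$, extend down to level $w$, and merge with a leg of level $w'$.
2. Extend down to level $2h$.
3. For $i=1,\dots,m_2$, extend once and merge with a leg of level $w_i+1$.

There are $h^{2m_1}$ patterns. Each has $m=1+m_1+m_2$ leaves and $b=mx_0-X$ edges. The root has level $X$. Under the conditions of Theorem 1 and for large $k$, all other nodes have levels in $(h,\ell]$.

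An *occurrence* of a rooted tree is an injective map into $G$ that sends edges to edges and leaves to labeled nodes. We write $Q$ for the current set of nodes whose adjacency lists have been read. An *$i$-fork of $R$* is a node joined to $R$ by two paths of length $i$ in $G-Q$ that share only that node.

> **Algorithm 1: Search**
> 1. Discard labels independently at random so that $\eta h^2=C_0$.
> 2. Reserve $P=\{1,\dots,\lfloor n/\ell^2\rfloor\}$. Working up from the leaves, list the occurrences in $G-P$ of all proper subtrees $T_u$ of all patterns, and read the adjacency lists of their roots. Let $R$ be the set of roots of pattern occurrences that meet $P$ exactly in the root.
> 3. While $|R|<s/\ell^7$, replace $R$ by Grow$(R)$.
> 4. Replace $R$ by a uniformly random subset of size $\lceil s/\ell^7\rceil$.
> 5. Let $i$ be minimal with $|R|a^i/s\ge\sqrt\ell$. Return the set $\hat V_1$ of $i$-forks of $R$, with $Q$ as it stands after step 3.

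> **Algorithm 2: Grow$(R)$**
> 1. Let $i$ be maximal with $\lambda^{-2i}\le k/\ell^4$ and $|R|a^i/s\le\ell^{-3}$.
> 2. Split $R$ into halves $S_0,S_0'$. Call a node *untouched* if it is not in $Q$ or in any set built so far in this call.
> 3. For $j=1,\dots,i-1$, let $S_j$ be the set of untouched neighbors of $S_{j-1}$. Then build $S'_1,\dots,S'_{i-1}$ in the same way.
> 4. Return the untouched nodes that have a neighbor in both $S_{i-1}$ and $S'_{i-1}$.

## 3 Main Result

We use three conditions, in which $\epsilon,\delta>0$ are fixed.

- *(A1) Hard phase:* $d\lambda\ge1+\epsilon$, $d\lambda^2\le1-\epsilon$ and $k\lambda\ge1$. The first inequality gives each community a giant component. The second places the model below KS. The third says roughly that $p\ge2q$.
- *(A2) Sparse graph:* $d$ and $\lambda$ are fixed, $k\to\infty$, and $n\ge k^{\gamma+\delta}$. The last inequality says that $L^*$ is at least a power of $k$.
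- *(A3) Label quality:* $\pi\ge k^{-1+\delta}$. Almost all labels may be wrong.

Under (A2), $o(1)$ and "with high probability" refer to $k\to\infty$, uniformly in $n$. So $k$ may be a large constant or a power of $n$. All proofs are in Appendix A.

### 3.1 Recovery using labeled nodes

Let $\zeta>0$ solve $\zeta=1-e^{-a\zeta}$, and put $\psi=\mathbb P(\mathrm{Poisson}(a\zeta)\ge2)$. This is the fraction of the target that lies in its own 2-core. It tends to one as $a$ grows.

**Theorem 1.** *Assume (A1)–(A3). There is $C=C(d,\lambda,\delta)$ such that the following holds with high probability if $L\pi^\gamma\ge CL^*$. Algorithm 1 runs in polynomial time, reads at most $nk^{-\Omega(1)}$ adjacency lists, and returns a set with*
$$|\hat V_1\cap V_1|\ge(\psi-o(1))s,\qquad|\hat V_1\setminus V_1|\le s\,\ell^{-2/3}.$$

Unlimited computation does not improve the fraction $\psi$.

**Proposition 2.** *Assume (A1) and (A2), and that a target node is labeled with probability $o(1)$. Every estimator with $\mathbb E|\hat V_1\setminus V_1|=o(s)$ has $\mathbb E|\hat V_1\cap V_1|\le(\psi+o(1))s$.*

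### 3.2 Lower bound

Here $\mathrm{Corr}$ is the correlation coefficient. The parameters $d$, $\lambda$ and $k$ may depend on $n$ in any way.

**Theorem 3.** *Assume (A1). There is $C=C(\epsilon)$ with the following properties.*

*(a) If $D+L\pi^\gamma\le L^*/C$, then every polynomial $f$ of degree at most $D$ in the edge and label indicators satisfies*
$$\mathrm{Corr}^2\big(f,\mathbf 1\{\sigma_1=1\}\big)\le C\,L\pi^\gamma/s .$$

*(b) If $D\le L^*/C$, then every polynomial $f$ of degree at most $D$ in the edge indicators satisfies*
$$\mathrm{Corr}^2\big(f,\mathbf 1\{\sigma_1=\sigma_2\}\big)\le C/s .$$

**Remark 1.** The bound in (a) is at most $k^{-\theta}$. For clean labels, the label of node 1 alone has squared correlation about $L/s$. So below the threshold the whole graph improves on the label by only a constant factor.

### 3.3 Clustering without labels

Labels can be replaced by guesses.

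**Theorem 4.** *Assume (A1) and (A2). There is an algorithm that sees only $G$, runs in time $\exp(O(L^*\log k))$, and with high probability returns at most $k$ sets with the following property. For all but $o(k)$ communities $V_c$, one of the sets contains at least $(\psi-o(1))s$ nodes of $V_c$ and $o(s)$ other nodes.*

For $k=n^\chi$ with $\chi\gamma<1$, the running time is $\exp(n^{1-\chi\gamma+o(1)})$. The degree excluded by Theorem 3(b) is $n^{1-\chi\gamma-o(1)}$.

### 3.4 Denser graphs

The exponent in Theorem 3(a) is also tight when degrees are polynomial.

**Theorem 5.** *Let $k$, $d$ and $1/\lambda$ be fixed positive powers of $n$, with $d\lambda^2<1<d\lambda$, $k\lambda>1$ and $k^\gamma\le n$. Let $\pi=1$ and $\delta>0$. If $L\ge n^\delta L^*$, then $V_1$ can be recovered exactly in polynomial time with high probability.*

### 3.5 Comparison

The separation condition of Ray et al. [2018] forces $d\lambda^2=\tilde\Omega(1)$, so their guarantee does not cover the hard phase. Kanade et al. [2016] cover it with a fixed fraction of clean labels. Theorems 1 and 3 show that the critical fraction is $\Theta(k^{1-\gamma}/\log^2k)$, and that labels are needed only in the target.

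Kanade et al. also asked about labels that are correct with probability $\pi$ and uniformly random otherwise. The nodes that report community 1 then follow our model with $L=s$. So $\pi^\gamma\ge Ck^{1-\gamma}/\log^2k$ suffices.

Without labels, Chin et al. [2025] prove the bound of Theorem 3(b) for $k\le n^{1/2-\Omega(1)}$ and degree $n^c$, where $c$ is a small unspecified constant. Carpentier et al. [2025a] cover all $k$ at logarithmic degree, with a polylogarithmic loss in the signal. Theorem 3(b) has no such loss and reaches the exponent at which Theorem 4 succeeds. This exponent, $1-\chi\gamma$, vanishes exactly when $d\lambda^{1/\chi}=1$. The threshold of Chin et al. is therefore the curve on which the number of labels needed falls to $n^{o(1)}$.

## 4 Conclusion and Discussion

Below the KS threshold, a community can be found with about $L^*$ labels, or with none in time about $\exp(L^*)$. Theorem 3 shows that for polynomial estimators the two resources simply add.

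Three questions remain. *(A)* What is the constant in front of $L^*$? *(B)* Can the logarithm between Theorems 3 and 4 be removed? *(C)* Our algorithms are combinatorial, and we have not shown that polynomials of the corresponding degrees can simulate them. Can they?

## A Community Search: Proofs

### A.1 Search: Counting Patterns

Put $\Lambda=4/\lambda$. Let $M$ be the $k\times k$ matrix with $sp$ on the diagonal and $sq$ elsewhere. If $\bar\phi$ denotes the average of $\phi\in\mathbb R^k$, then $(M\phi)(c)=a\phi(c)+(d-a)\bar\phi$.

**Lemma 6.** *Let $x_0\in[1,\ell]$ be any real number with $1\le k\pi\lambda^{x_0}\le1/\lambda$, and define $\eta$ and levels as in Section 2.1. Let $T$ be a rooted tree with $m$ leaves, $b$ edges and root level $x$, whose other nodes have levels in $[1,\ell]$. Fix $\sigma$ with $(\max_c|V_c|/s)^{b+1}\le2$.*

*(a) The expected number of occurrences rooted at a given node outside $V_1$ is at most $2(\Lambda\eta)^md^{-x}$.*

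*(b) If $x\le\ell$, the expected number of all occurrences is at most $2n(\Lambda\eta)^md^{-x}$. The expected number rooted in $V_1$ is at most $4s(\Lambda\eta)^ma^{-x}$.*

*Proof.* Attach a vector $\phi\in\mathbb R^k$ to each tree. For a single leaf, $\phi(c)$ is the probability that a node of $V_c$ is labeled. Extending applies $M$, and merging multiplies entrywise. Summing over the communities of the non-root nodes shows that the expected number of occurrences rooted at a given node of $V_c$ is at most $(\max_{c'}|V_{c'}|/s)^b\phi(c)$.

We have $\phi(c)=\phi^0+z\mathbf 1\{c=1\}$ with $\phi^0,z\ge0$. Put $y=\bar\phi=\phi^0+z/k$. We claim that, when the root level lies in $[0,\ell]$,
$$y\le\tfrac14(\Lambda\eta)^md^{-x},\qquad z\le\tfrac14(\Lambda\eta)^ma^{-x}.$$
A leaf has $y=\eta d^{-x_0}$ and $z=L\pi k/n\le\eta a^{-x_0}/\lambda$. Extending multiplies $y$ by $d$ and $z$ by $a$. Merging two trees with nonnegative root levels gives, since $d\ge a$,
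$$\phi^0\le y_1y_2\le\tfrac1{16}(\Lambda\eta)^md^{-x},\qquad z\le z_1z_2+y_1z_2+z_1y_2\le\tfrac3{16}(\Lambda\eta)^ma^{-x}.$$
The claim follows because $a^{-x}/k\le d^{-x}$ for $x\le\ell$. It implies (b), as $\phi(1)\le y+z$. For (a), bound $\phi^0$ by the product of the values $y$ of the branches at the root, or by $y$ itself if $T$ is a single leaf. ∎

Until the end of the proof of Theorem 1, fix $\sigma$ such that $|V_c|=(1\pm\ell^{-3})s$ for all $c$ and $|V_1\cap P|=(1+o(1))s/\ell^2$. This holds with high probability because $s\ge k^{\theta+\delta}$.

By (A3), $h=\Theta(\ell)$. Also $\eta\ge L\pi^\gamma/(dL^*\ell^2)$, so step 1 of Algorithm 1 is possible when $C$ is large in terms of $C_0$.

**Lemma 7.** *For suitable $C_0,C_1$, with high probability step 2 lists at most $nk^{-\Omega(1)}$ occurrences of proper subtrees and ends with $|Q\cap V_1|\le s/\ell^2$ and*
$$R\cap Q=\emptyset,\qquad|R|\ge\ell^{10}s/k^\theta,\qquad|R\setminus V_1|\le|R|/\ell^2.\tag{1}$$

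*Proof.* We have $m_2=O(1)$, $m\le2\log\ell$ and $b=O(\ell\log\ell)$. So the number of patterns, and every other factor of the form $\ell^{O(m)}$, is $k^{o(1)}$.

Proper subtrees have root levels in $(h,\ell]$, and $a^{-h}=k^{-\Omega(1)}$. Lemma 6(b) and Markov's inequality give the bounds on the list and on $Q\cap V_1$. The set $Q$ avoids $P$, so it avoids $R$.

*False roots.* Put $\nu=s\ell^{-2}h^{2m_1}\eta^ma^{-X}$. Choose $C_1$, depending only on $\lambda$, so that $\Lambda^mk\lambda^X\le\ell^{-3}$. Lemma 6(a) gives
$$\mathbb E|R\setminus V_1|\le2\nu\Lambda^mk\lambda^X\le2\nu/\ell^3.$$
Since $\eta h^2=C_0$,
$$\nu=s\ell^{-2}C_0^{m_1}\eta^{1+m_2}a^{-X}\ge sk^{-\theta}\ell^{\log C_0-O(1)},$$
where the $O(1)$ does not depend on $C_0\ge1$. Choose $C_0$ so that $\nu\ge3\ell^{10}s/k^\theta$. It remains to show that $|R|\ge\nu/3$ with high probability.

*True occurrences.* Let $N$ count the pattern occurrences that lie in $V_1$ and meet $P$ exactly in the root. A target node is labeled with probability $\rho$, where $\eta a^{-x_0}\le\rho=O(\eta a^{-x_0})$. Also $a\le sp\le a+d/k$ and $b=o(\ell^2)$. Hence
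$$\mathbb EN\ge(1-o(1))\nu,\qquad\mathbb EN=k^{o(1)}sa^{-X}.$$

Condition on one such occurrence $\tau$. Consider a potential occurrence $\tau'$ of a pattern $T'$ that shares a node with $\tau$. The nodes and edges of $T'$ that are mapped to nodes and edges of $\tau$ form a forest. Suppose a component $J$ of this forest has $b_J$ edges and contains $m_J$ leaves of $T'$.

Each component is spanned by at most $m+1$ nodes. Its image in the tree $\tau$ is determined by the images of those nodes. So there are at most $(b+1)^{2m+2}=k^{o(1)}$ choices for a component and its image. Given $T'$ and these choices, the expected number of completions $\tau'$ is at most
$$|V_1|^{\,b+1-\sum(b_J+1)}\,p^{\,b-\sum b_J}\rho^{\,m-\sum m_J}\le k^{o(1)}\,\mathbb EN\prod_J\frac{a^{x_0m_J-b_J}}s.\tag{2}$$
If $u$ is the top node of $J$, then
$$x_0m_J-b_J=x(u)-\sum_{u'}(x(u')-1),\tag{3}$$
where $u'$ runs over the nodes outside $J$ whose parent is in $J$. So each factor in (2) is at most $a^X/s\le k^{-\delta+o(1)}$. Summing over one or more components gives $\mathrm{Var}\,N\le k^{-\delta+o(1)}(\mathbb EN)^2$.

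*Distinct roots.* Suppose $\tau'$ has the same root as $\tau$, and let $J$ be the component containing the root. If $J=T'$, then $\tau$ and $\tau'$ have the same rooted image. At most two occurrences share a rooted image, because the only ambiguity is the order of the two paths below the lowest merge.

If $J\ne T'$, then (3) is at most $X-h$. By (2), the expected number of such $\tau'$ is at most $k^{o(1)}a^{-h}=o(1)$. So with high probability all but $o(\mathbb EN)$ occurrences share their root with at most one other. Hence $|R|\ge\nu/3$. ∎

### A.2 Search: Growth and Accuracy

Given $\sigma$, the labels and everything read so far, the pairs outside $Q$ are still independent with their original probabilities. All statements below are conditional on this information.

For $i\le\ell$, the expected number of paths of length $i$ from $u$ to $v$ in $G-Q$ is at most
$$\frac2s(M^i)_{\sigma_u\sigma_v}\le2\Big(\frac{d^i}n+\frac{a^i}s\mathbf 1\{\sigma_u=\sigma_v\}\Big).\tag{4}$$
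Put $\xi=|R|a^i/s$. By (4), the expected number of such paths from $v$ to $R$ is at most $2\xi(\lambda^{-i}/k+|R\cap V_{\sigma_v}|/|R|)$. Edge-disjoint paths appear independently. Squaring and summing over $v\notin V_1$ therefore gives
$$\mathbb E\,\#\{i\text{-forks outside }V_1\}=O\Big(s\xi^2\Big[\frac{\lambda^{-2i}}k+\frac{|R\setminus V_1|^2}{|R|^2}\Big]\Big).\tag{5}$$

**Lemma 8.** *Suppose that (1) holds, $|R|<s/\ell^7$ and $|Q\cap V_1|\le s/(2\ell)$. With probability $1-O(1/\ell)$, Grow$(R)$ adds at most $s/\ell^2$ target nodes to $Q$ and returns a set $R'$ satisfying (1). Moreover, either $|R'|\ge s/\ell^7$ or $|R'|k^\theta/s\ge(|R|k^\theta/s)^{3/2}$.*

*Proof.* By (4), the expected number of target nodes within distance $i$ of $R$ is $O(|R|a^i)=O(s/\ell^3)$. Markov's inequality gives the first claim. On that event, at least $(1-1/\ell)s$ target nodes remain untouched throughout.

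Suppose a layer contains at least $N$ target nodes, where $|R|/3\le N\le\xi s$. Each untouched target node is adjacent to it independently, with probability at least $1-(1-p)^N\ge(1-O(\ell^{-3}))aN/s$. Since $|R|\ge k^\delta$, Chernoff bounds and induction give
$$|S_j\cap V_1|,\ |S_j'\cap V_1|\ \ge\ \tfrac13|R|a^j(1-3/\ell)^j=\Omega(|R|a^j),\qquad j<i,$$
except with probability $\exp(-k^{\Omega(1)})$. Each untouched target node then joins $R'$ independently with probability $\Omega(\xi^2)$.

By the maximality of $i$, either $\xi>\ell^{-3}/a$ or $a^{2i}=\Omega(k^\theta/\ell^4)$. In the first case $s\xi^2=\Omega(s/\ell^6)$. In the second, $\xi^2k^\theta=\Omega((|R|k^\theta/s)^2/\ell^4)$. In both cases $s\xi^2\ge|R|$, so a Chernoff bound gives $|R'\cap V_1|=\Omega(s\xi^2)$. The growth claim follows because $|R|k^\theta/s\ge\ell^{10}$.

Finally, every node of $R'$ is an $i$-fork of $R$ for the set $Q$ at the start of the call. By (5), $\mathbb E|R'\setminus V_1|=O(s\xi^2/\ell^4)$. So $|R'\setminus V_1|\le|R'|/\ell^2$ with probability $1-O(1/\ell)$. ∎

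**Proof of Theorem 1:** By Lemmas 7 and 8, step 3 ends after $O(\log\ell)$ rounds with high probability. Throughout, $|Q\cap V_1|=O(s\log\ell/\ell^2)$. After step 4, Markov's inequality gives $|R\setminus V_1|\le|R|/\ell$ with probability at least $1-1/\ell$.

In step 5 we have $i=O(\log\ell)$ and $\xi=\Theta(\sqrt\ell)$. By (5), the expected number of false nodes returned is $O(s/\ell)$. So there are at most $s\ell^{-2/3}$ with high probability.

The graph on $V_1\setminus Q$ is an Erdős–Rényi graph with mean degree $a(1+O(1/\ell))$. Its neighborhoods of depth $i$ have expected size $\ell^{O(1)}$. So the neighborhoods of two given nodes outside $R$ can be coupled, with error $o(1)$, to independent Poisson Galton–Watson trees. In these trees, each non-root node lies in $R$ independently with probability $(1+o(1))|R|/s$.

A Galton–Watson tree with mean $a$ survives with probability $\zeta$. On survival, the size of generation $j$ divided by $a^j$ has a positive limit. Lowering the mean by a factor $1-O(1/\ell)$ deletes an expected fraction $O(i/\ell)=o(1)$ of generation $i$. Since $\xi\to\infty$, each child of the root has a descendant in $R$ at depth $i$ with probability at least $\zeta-o(1)$.

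The root is a fork if two of its children do, which has probability at least $\psi-o(1)$. Chebyshev's inequality now gives $|\hat V_1\cap V_1|\ge(\psi-o(1))s$.

Step 2 only compares pairs of listed occurrences and scans the adjacency lists of their roots, so it takes polynomial time. By (4), each call of Grow reads $O(|R|d^i)=O(s\sqrt k)$ lists in expectation. Step 5 enumerates $s\ell^{O(1)}$ paths in expectation. Markov's inequality gives the bounds on time and on lists read. ∎

**Proof of Proposition 2:** Fix a node $v$ and an integer $K$. Let $\mathcal E$ be the event that all communities have at most $2s$ nodes and that $v$ lies in a connected set $U\subset V_1$ with three properties:

- $U$ contains no labeled node;
- $U$ has at most $K$ nodes and at most $K$ incident edges;
- at most one edge joins $U$ to $V_1\setminus U$.

In the limiting Galton–Watson tree of $G[V_1]$, the root has at most one infinite branch with probability $1-\psi$. Taking $U$ to be $v$ together with its finite branches gives $\mathbb P(\mathcal E\mid v\in V_1)\ge1-\psi-\varepsilon_K-o(1)$, where $\varepsilon_K\to0$ as $K\to\infty$.

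Fix the data and an assignment $\sigma$ in $\mathcal E$. Move $U$ to one of the at least $k-1-K$ other communities that have no edge to it. The posterior weight is multiplied by at least $(q/p)(1-p)^{2sK}=\Omega_K(1/k)$. The new assignment determines $\sigma$, because $U$ is the component of $v$ in its new community. Hence
$$\mathbb P(\mathcal E\mid\text{data})\le O_K(1)\,\mathbb P(v\notin V_1\mid\text{data}).$$
Sum over $v\in\hat V_1$ and take expectations. This gives $\mathbb E|\hat V_1\cap V_1|\le(\psi+\varepsilon_K+o(1))s+O_K(1)\,\mathbb E|\hat V_1\setminus V_1|$. Let $k\to\infty$ and then $K\to\infty$. ∎

### A.3 Lower Bound: Expansion

In this subsection and the next, $C$ denotes constants that depend only on $\epsilon$. By (A1), $\lambda\le1-\epsilon$ and $\ell\ge1$.

Add a node $0$ with $\sigma_0=1$, and regard a label on $i$ as an edge $\{0,i\}$. Call these *label pairs*, and call the other pairs *graph pairs*. Put $\kappa_{uv}=k\mathbf 1\{\sigma_u=\sigma_v\}-1$. Given $\sigma$, the indicators $Y_e$ are independent with means $\mu_e=\mu_e^\circ+\Delta_e$, where
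$$\mu^\circ_{uv}=\frac dn,\quad\Delta_{uv}=\frac{d\lambda}n\kappa_{uv},\qquad\quad\mu^\circ_{0i}=\frac{L(1-\pi)}n,\quad\Delta_{0i}=\frac{L\pi}nk\mathbf 1\{\sigma_i=\sigma_0\}.$$
For a set of pairs $\alpha$, let $V(\alpha)$ be the set of nodes it touches. Write $\Delta^\alpha$ and $\mu^\alpha$ for the products over $\alpha$.

Write $f=\sum_{|\omega|\le D}f_\omega\prod_{e\in\omega}(Y_e-\mu_e^\circ)$, and define
$$F_\beta=\sum_{\omega\cap\beta=\emptyset}f_{\beta\cup\omega}\Delta^\omega .$$
Then $f=\sum_\beta F_\beta\prod_{e\in\beta}(Y_e-\mu_e)$. The terms are orthogonal given $\sigma$, so
$$\sum_{\beta\ne\emptyset}\mathbb E\Big[F_\beta^2\prod_{e\in\beta}\mu_e(1-\mu_e)\Big]\le\mathrm{Var}f.\tag{6}$$
Our goal is to express $\mathbb E[f\mid\sigma_1=1]-\mathbb Ef$ through the $F_\beta$ with small coefficients.

For $B\subset[n]$, let $F_\beta^B$ be the sum defining $F_\beta$, restricted to sets $\omega$ that do not touch $B$. For $A\ni0$, link two pairs of $\omega$ if they share a node outside $A$. The resulting connected classes are the *$A$-pieces* of $\omega$. Given $\sigma_A$, the products of $\Delta$ over different pieces are independent.

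**Lemma 9.** *Let $0\in A$ and $B\subset A\setminus\{0\}$. For every $\beta$ and every value of $\sigma_A$,*
$$\mathbb E[F_\beta^B\mid\sigma_{A\setminus B}]=\sum_\alpha(-1)^{\#\alpha}\,\mathbb E[\Delta^\alpha\mid\sigma_A]\;\mathbb E\big[F_{\beta\cup\alpha}^{V(\alpha)\setminus A}\mid\sigma_A\big].$$
*The sum is over sets $\alpha$ disjoint from $\beta$, including the empty set, all of whose $A$-pieces touch $B$. Here $\#\alpha$ is the number of pieces.*

*Proof.* Compare the coefficients of $f_{\beta\cup\omega}$. A set $\alpha\subset\omega$ contributes on the right exactly when it is a union of $A$-pieces of $\omega$ that touch $B$. By independence, it contributes $(-1)^{\#\alpha}\mathbb E[\Delta^\omega\mid\sigma_A]$. These terms cancel if $\omega$ touches $B$. Otherwise only the empty set contributes, and $\mathbb E[\Delta^\omega\mid\sigma_A]=\mathbb E[\Delta^\omega\mid\sigma_{A\setminus B}]$. ∎

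The left side does not depend on $\sigma_B$. We may therefore average the identity over any law of $\sigma_B$. We will use the posterior law given that the most recently added pairs are present, and then repeat.

A *history* is a sequence $(\alpha_1,\dots,\alpha_T)$, $T\ge1$, of disjoint nonempty sets of pairs that satisfies the conditions below. Here $A_0=\{0\}$, $A_t=A_{t-1}\cup V(\alpha_t)$ and $B_t=A_t\setminus A_{t-1}$.

- (H1) $\alpha_1$ is a single $\{0\}$-piece. It touches node 1 and contains a label pair.
- (H2) For $t\ge2$, every $A_{t-1}$-piece of $\alpha_t$ touches $B_{t-1}$.
- (H3) Every node of $B_t\setminus\{1\}$ has degree at least two in $\alpha_t$.

Define
$$H_1=\mathbb E[\Delta^{\alpha_1}\mid\sigma_1=1]-\mathbb E\Delta^{\alpha_1},\qquad H_t=\mathbb E[\Delta^{\alpha_t}\mid\sigma_{A_{t-1}}]\quad(t\ge2),$$
$$Z_t=\mathbb E[\mu^{\alpha_t}\mid\sigma_{A_{t-1}}],\qquad g_t=\mu^{\alpha_t}/Z_t .$$
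If $Z_t=0$, then $\alpha_t$ has a label pair at a non-target node of $A_{t-1}$, so $H_t=0$. In that case set $g_t=1$ and $H_t^2/Z_t=0$. In all cases $g_t$ is a function of $\sigma_{A_t}$ with $\mathbb E[g_t\mid\sigma_{A_{t-1}}]=1$.

**Lemma 10.** *With $\beta=\alpha_1\cup\dots\cup\alpha_T$, and with signs that depend only on the history,*
$$\mathbb E[f\mid\sigma_1=1]-\mathbb Ef=\sum_{\text{histories},\ |\beta|\le D}\pm\,\mathbb E\Big[F_\beta\prod_{t\le T}H_tg_t\Big].$$

*Proof.* We have $\mathbb E[f\mid\sigma]=F_\emptyset$. Split off from each $\omega$ the $\{0\}$-piece $\alpha_1$ that touches node 1. This gives
$$\mathbb E[f\mid\sigma_1=1]-\mathbb Ef=\sum_{\alpha_1}H_1\,\mathbb E[F_{\alpha_1}^{B_1}].$$
If $\alpha_1$ has no label pair, then $H_1=0$ by the symmetry among communities.

Now take a term of the form $\mathbb E\big[H_t\big(\prod_{t'<t}H_{t'}g_{t'}\big)F_{\beta_t}^{B_t}\big]$, where $\beta_t=\alpha_1\cup\dots\cup\alpha_t$. The factor in front of $F_{\beta_t}^{B_t}$ depends only on $\sigma_{A_{t-1}}$. So we may replace $F_{\beta_t}^{B_t}$ by its conditional expectation given $\sigma_{A_{t-1}}$, and then insert the factor $g_t$.

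Apply Lemma 9 with $A=A_t$ and $B=B_t$. The empty set gives the term of the history that ends at $t$. Each nonempty set $\alpha_{t+1}$ gives a term of the same form with index $t+1$. The process stops because $F_\beta^B=0$ for $|\beta|>D$.

Finally, suppose a node of $B_t\setminus\{1\}$ has degree one in $\alpha_t$. Its pair is a graph pair, by (H1) or (H2). Averaging over the community of that node gives $H_t=0$. So only sequences satisfying (H3) contribute. ∎

### A.4 Lower Bound: Summing over Histories

Let $\beta$ be the union of a history, with $b$ graph pairs and $j\ge1$ label pairs. By (H1) and (H2), the graph pairs connect $V(\beta)\setminus\{0\}$. Put
$$r=|\beta|-|V(\beta)\setminus\{0,1\}|,\qquad\bar\mu(\beta)=\Big(\frac dn\Big)^b\Big(\frac Ln\Big)^j,\qquad W(\beta)=\lambda^b\pi^jk^r .$$
Connectivity gives $j\le r$.

Call a node *special* if it is $0$ or $1$, carries a label pair, or has degree at least three. The special nodes cut $\beta$ into *segments*. A segment is a label pair or a path of graph pairs, possibly closed.

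The sum of $\deg-2$ over the nodes other than $0$ and $1$ is at most $2r$, and each term is nonnegative. So at most $3r$ of these nodes are special. The number of segments is $|\beta|$ minus the number of non-special nodes, hence at most $4r$. By (H3), each $\alpha_t$ is a union of segments whose interior nodes lie in $B_t$.

**Lemma 11.** *At most $9^{4r}$ histories have union $\beta$.*

*Proof.* If a segment of $\alpha_t$ ends at a node of $B_{t'}$, mark that end with $\min(t-t',2)$. There are at most $9^{4r}$ markings. We show that the marking determines the history.

Link two segments if both have mark $0$ at a common node. The connected classes are exactly the $A_{t-1}$-pieces of the sets $\alpha_t$. The set $\alpha_1$ is the class with mark $0$ at node 1. Once $\alpha_1,\dots,\alpha_{t-1}$ are known, (H2) shows that $\alpha_t$ is the union of the classes that have a mark $1$ at a node of $B_{t-1}$. ∎

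**Lemma 12.** *For every history with union $\beta$ and every $\sigma$,*
$$\prod_t\frac{H_t^2}{Z_t}\le C^r\,\bar\mu(\beta)\,W(\beta)\min\{k,W(\beta)\}.$$

*Proof.* Suppose $\alpha_t$ has $K_t$ segments, $b_t$ graph pairs and $j_t$ label pairs. Take $A=A_{t-1}$ if $t\ge2$, and $A=\{0,1\}$ if $t=1$. Put $r_t=|\alpha_t|-|V(\alpha_t)\setminus A|$ and $W_t=\lambda^{b_t}\pi^{j_t}k^{r_t}$. Then $\prod_tW_t=W(\beta)$.

Averaging over $\sigma_v$ sends $\kappa_{uv}$ to $0$, and sends $\kappa_{uv}\kappa_{vw}$ to $\kappa_{uw}$. Average over the interior of a segment with $i$ graph pairs and ends $u,w$. Its products of $\Delta$ and of $\mu$ become, respectively,
$$(d/n)^i\lambda^i\kappa_{uw}\qquad\text{and}\qquad(d/n)^i(1+\lambda^i\kappa_{uw}).$$
We draw three consequences.

First, $|\lambda^i\kappa|\le(1+\lambda^i\kappa)/\epsilon$, and $0\le\Delta_e\le\mu_e$ for label pairs. Hence
$$\big|\mathbb E[\Delta^{\alpha_t}\mid\sigma_A]\big|\le\epsilon^{-K_t}\,\mathbb E[\mu^{\alpha_t}\mid\sigma_A].\tag{7}$$

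Second, take out the constant $\bar\mu(\alpha_t)\lambda^{b_t}\pi^{j_t}$. What remains of each segment is at most $1+k\mathbf 1\{\sigma_u=\sigma_w\}$ in absolute value. Identify $A$ to a single node, so that the segments form a connected multigraph of cycle rank $r_t$. Expand the product over segments. A subset of segments contributes at most $k$ to the power of its cycle rank, which is at most $r_t$. Hence
$$\big|\mathbb E[\Delta^{\alpha_t}\mid\sigma_A]\big|\le2^{K_t}\bar\mu(\alpha_t)W_t.\tag{8}$$

Third, $1+\lambda^i\kappa\ge\epsilon$, and the label pairs lie at distinct nodes. A label pair at a node outside $A_{t-1}$ has mean $L/n$. If $H_t\neq0$, every label pair at a node of $A_{t-1}$ lies at a target node and has $\mu_e\ge L/n$. Hence
$$Z_t\ge\epsilon^{K_t}\bar\mu(\alpha_t)\qquad\text{whenever }H_t\ne0.\tag{9}$$

For $t\ge2$, inequalities (7)–(9) give $|H_t|/Z_t\le C^{K_t}\min\{1,W_t\}$. For $t=1$ we also use $\mathbb E[\mu^{\alpha_1}\mid\sigma_1]\le kZ_1$, and get $|H_1|/Z_1\le C^{K_1}\min\{k,W_1\}$. Bound the other factor $|H_t|$ by (8) and multiply over $t$. The lemma follows from $\sum_tK_t\le4r$ and
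$$\min\{k,W_1\}\prod_{t\ge2}\min\{1,W_t\}\le\min\{k,W(\beta)\}.\qquad∎$$

**Proof of Theorem 3:** *(a)* Since $\mathbb E\prod_tg_t=1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\Big[F_\beta\prod_tH_tg_t\Big]^2\le\mathbb E[\mu^\beta F_\beta^2]\;\mathbb E\prod_t\frac{H_t^2g_t}{Z_t}\le\mathbb E[\mu^\beta F_\beta^2]\;\max_\sigma\prod_t\frac{H_t^2}{Z_t}.$$
By (A1), $p\le2ak/n$ and $D\le n/k^\gamma\le n/(ak)$. So $\prod_{e\in\beta}(1-\mu_e)\ge e^{-4}2^{-r}$. Combine Lemmas 10–12, apply Cauchy–Schwarz over $\beta$, and use (6). This gives
$$\big(\mathbb E[f\mid\sigma_1=1]-\mathbb Ef\big)^2\le\mathrm{Var}f\cdot\sum_{|\beta|\le D}C^r\bar\mu(\beta)W(\beta)\min\{k,W(\beta)\},\tag{10}$$
where $\beta$ runs over unions of histories.

*Counting.* Fix $(b,j,r)$ and put $N=b+j\le D$. Take a depth-first search tree of the graph pairs, rooted at node 1. Every other graph pair joins a node to one of its ancestors. Hang it as a pendant edge at its lower end, and hang each label pair at its node.

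All nodes other than $0$ and $1$ have degree at least two, so every leaf of the search tree receives a pendant edge. The result is a rooted plane tree with $N$ edges and exactly $r$ leaves. The number of such trees is the Narayana number $\frac1N\binom Nr\binom N{r-1}\le\binom N{r-1}^2$.

To recover $\beta$, choose which $j$ leaves are labels, choose the ends of the other $r-j$ pendant edges, and name the remaining $N-r$ nodes. So there are at most $\binom N{r-1}^22^rD^{r-j}n^{N-r}$ sets $\beta$. Their contribution to the sum in (10) is at most
$$C^r\binom N{r-1}^2D^{r-j}(L\pi)^js^{-r}\cdot a^b\min\{k,W\}.\tag{11}$$

*Summing over $b$.* Define the real number $b_0\le r\ell$ by $\lambda^{-b_0}=\pi^jk^{r-1}$. Then $W=k\lambda^{b-b_0}$ and $a^{b_0}=(\pi^jk^{r-1})^\theta$. Put $\epsilon'=\log(1+\epsilon)$. By (A1), $a\ge e^{\epsilon'}$ and $a\lambda\le e^{-\epsilon'}$. Hence
$$a^b\min\{k,W\}=ka^{b_0}\min\{a^{b-b_0},(a\lambda)^{b-b_0}\}\le k(\pi^jk^{r-1})^\theta e^{-\epsilon'|b-b_0|}.$$
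Next use $\binom N{r-1}\le z^{-(r-1)}e^{zN}$ with $z=\epsilon'/(4\ell)$. Since $N\le2r\ell+|b-b_0|$,
$$\binom N{r-1}^2\le C^r\ell^{2(r-1)}e^{\epsilon'|b-b_0|/2}.$$
So the sum of (11) over $b$ is at most
$$k\,\frac{L\pi^\gamma}s\cdot C^r\,\frac{D^{r-j}(L\pi^\gamma)^{j-1}}{(L^*)^{r-1}}.$$
Summing over $1\le j\le r$ and over $r$ bounds the sum in (10) by
$$k\,\frac{L\pi^\gamma}s\sum_{r\ge1}C^r\Big(\frac{D+L\pi^\gamma}{L^*}\Big)^{r-1}.$$
The series is $O(1)$ when the constant in the theorem is large enough. Part (a) follows, because the squared correlation equals $(\mathbb E[f\mid\sigma_1=1]-\mathbb Ef)^2/((k-1)\mathrm{Var}f)$.

*(b)* We may assume $D\ge1$ and $\mathbb Ef=0$. Let $f^{(i)}$ be $f$ with nodes $2$ and $i$ exchanged. Add clean labels and put $\tilde f=\sum_{i\ge2}Y_{0i}f^{(i)}$, which has degree at most $D+1$. Write $L'=L(n-1)/n$. By the symmetry among communities, as $L\to0$ with all else fixed,
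$$\mathrm{Cov}(\tilde f,\mathbf 1\{\sigma_1=1\})=L'\,\mathrm{Cov}(f,\mathbf 1\{\sigma_1=\sigma_2\}),\qquad\mathbb E\tilde f^2=L'\,\mathbb Ef^2+O(L^2).$$
The two indicators have the same variance. After enlarging the constant to absorb the extra degree, apply (a) to $\tilde f$. Divide by $L'$ and let $L\to0$. ∎

### A.5 Clustering without Labels

**Proof of Theorem 4:** Hold out each edge independently with probability $\ell^{-3}$, and call the remaining graph $G'$. This multiplies $p$ and $q$ by $1-\ell^{-3}$. Every tree and path in the proof of Theorem 1 has $O(\ell\log\ell)$ edges, so that proof applies to $G'$ without change.

*Candidates.* Take $\pi=1$ and $L=CL^*$. Run Algorithm 1 on $G'$, with a polynomial time limit, using each set of at most $2L$ nodes as the labels. Call the outputs candidates. Their number is at most $(en/2L)^{2L}=\exp(O(L^*\log k))$. Polynomial factors are absorbed in this bound, since $L^*\ge n^{\Omega(1)}$.

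A random label set for $V_c$ has at most $2L$ nodes with high probability, so it is among the sets tried. Apply Theorem 1 to each community and then Markov's inequality. With high probability, all but $o(k)$ communities have a *good* candidate. This is one with at least $(\psi-o(1))s$ nodes inside the community and at most $s\ell^{-2/3}$ outside it.

*Validation.* We test the candidates on the held-out edges, as in Hopkins and Steurer [2017]. Condition on $\sigma$, $G'$ and the candidates. Each non-edge $e$ of $G'$ is a held-out edge independently, with probability $(1+O(p))\ell^{-3}\mu_e$. With high probability all degrees are $O(\log n)$. So for $|S|\le4s$, the number of held-out edges inside $S$ has mean
$$\frac a{2s\ell^3}\sum_c|S\cap V_c|^2+O(s/\ell^4).$$
It deviates from its mean by more than $s/\ell^4$ with probability $\exp(-\Omega(s/\ell^5))$. Since $L^*\log k=O(s/k^\theta)$, we may take a union bound over all candidates and all unions of two candidates. For each such set with $\psi s/2\le|S|\le4s$, we thus know
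$$\mathrm{pur}(S)=\sum_c|S\cap V_c|^2/|S|^2$$
to within $O(1/\ell)$.

Keep the candidates whose size lies in $[\psi s/2,2s]$ and whose estimated purity is at least $1-\ell^{-1/2}$. All good candidates are kept. Since $\mathrm{pur}(S)\le\max_c|S\cap V_c|/|S|$, every kept candidate has all but $o(s)$ of its nodes in one community.

The union of two kept candidates has purity $1-o(1)$ if their communities agree, and at most $1-\psi/9$ otherwise. So we can group the kept candidates by community. Return the largest candidate in each group. ∎

### A.6 Denser Graphs

**Proof of Theorem 5:** Now $\ell>1$ is a constant. We use one caterpillar of the kind in Bhaskara et al. [2010]. Put $x_0=\ell$ and $n_0=1$. Let $j_t\ge0$ be the least integer such that
$$x_{t+1}=x_t-1+j_t(\ell-1)\ge1,$$
and put $n_{t+1}=n_t+j_t$. Then $x_t\in[1,\ell]$ and $n_t\to\infty$.

Discard labels so that $\eta=Lk^\gamma/n=n^{\delta'}$ with $0<\delta'<\delta$. Define $z_t=\eta^{n_t}a^{-x_t}$. Then $z_0=L/s$, $z_t\ge z_0$ and $z_{t+1}=az_t(az_0)^{j_t}$. Each $az_t$ is a fixed power of $n$. Choose $\delta'$ outside a countable set so that none of these exponents is zero. Let $T$ be the first index with $az_T>1$, so that $az_T=n^{\Omega(1)}$.

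Split the nodes into a sufficiently large constant number of equal parts. Fix $\sigma$ such that every community has size $(1+o(1))s$ and is split evenly up to a factor $1+o(1)$. This holds with high probability. Set one part aside for testing.

Let $S_0$ be the labels in a new part. To form $S_{t+1}$, take the label sets of $j_t$ new parts. In one further new part, collect the nodes that have a neighbor in $S_t$ and in each of these label sets.

For $t<T$ we have $az_t<1$ and $az_0<1$. So if $|S_t\cap V_1|=\Omega(sz_t)$, each target node of the next part joins $S_{t+1}$ independently with probability $\Omega(z_{t+1})$. Since $sz_t\ge L\ge n^{\delta'}$, Chernoff bounds give $|S_T\cap V_1|\ge c_0sz_T$ with high probability, for a constant $c_0>0$.

Every node of $S_T$ is the root of an occurrence of a fixed tree with $n_T$ leaves, root level $x_T\ge1$ and all levels in $[1,\ell]$. Lemma 6 gives
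$$\mathbb E|S_T\cap V_c|=O(\lambda sz_T)\quad(c\ne1),\qquad q\,\mathbb E|S_T|=O(az_T).$$
In particular, $q|S_T|\le az_T\log n$ with high probability.

Accept a test node $v$ if it has more than $q|S_T|+c_0az_T/2$ neighbors in $S_T$. Its expected number of neighbors there is $q|S_T|+(a/s)|S_T\cap V_{\sigma_v}|$. By Bernstein's inequality, with high probability all target test nodes are accepted, and all test nodes in communities with $|S_T\cap V_c|\le c_0sz_T/4$ are rejected. By Markov's inequality, a given $c\ne1$ violates this last bound with probability $O(\lambda)$.

Repeat the construction $\lceil\ell\rceil+1$ times on disjoint parts, with the same test part, and keep the nodes accepted every time. Given $\sigma$, the repetitions are independent. The probability that some $c\ne1$ violates the bound in all of them is $O(k\lambda^{\ell+1})=o(1)$. So the target is recovered exactly within the test part. Letting each part serve in turn as the test part recovers $V_1$. ∎
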